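\documentclass[fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}

\title{Exact limit of olfactory selectivity for Poisson input:\\
a single neuron with constant leakage is optimal\\ at its firing rate and response time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The limit of selectivity between two odors is studied for a projection neuron whose receptor input consists of independent Poisson streams. An integrate-and-fire neuron with constant leakage, with weights and leakage matched to the two odors, is proved to be at least as selective as any circuit which, under the preferred odor, fires no faster and has no longer response time. The circuit may have any size and may include inhibition, feedback and noise. Its response time is the worst-case error of its mean spike count divided by its firing rate. For close odors the limit is found explicitly. In particular, a neuron fed by one glomerulus and returning to its least excited state after each spike has selectivity gain at most $(2\sqrt M+1)/3$, where $M$ is the number of input spikes per output spike. Constant leakage attains this value up to $O(M^{-1/2})$.
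\\
{\small\bf Keywords: }\small projection neuron; selectivity; lateral inhibition; stochastic process; cumulative sum; theory
\end{abstract}

\section{Introduction}

Olfactory receptor neurons (ORN) of one type converge, through a glomerulus, onto projection neurons (PN) of the olfactory bulb. A PN distinguishes odors more sharply than the ORNs which drive it, \cite{Duchamp}. This is usually attributed to lateral inhibition, \cite{Duchamp,Yokoi}.

Vidybida, \cite{Vid}, showed that a PN can improve selectivity on its own. He took a threshold neuron whose stored impulses decay at random, \cite{Kor}, stimulated it with a Poisson stream, and calculated the selectivity gain $g$, the logarithmic derivative of the output intensity with respect to the input one. For one physiological set of parameters he obtained $g\approx30$.

That calculation concerns one model. It does not tell how large the gain can be for other neurons, or whether a circuit with inhibition can do better than a single cell. Some restriction is needed for these questions to make sense, since a circuit which counts input spikes for a long time before responding can have any selectivity. Here the firing rate and the response time under the preferred odor are restricted. The response time is $D=K/\lambda_o'$, where $\lambda_o'$ is the output intensity and $K\ge1$ is the largest error of the mean spike count in any observation window (Sec.~\ref{resp}). The model of \cite{Vid} and the leaky integrate-and-fire neuron with excitatory input both have $K=1$.

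In this paper the following is proved for two odors and independent Poisson input streams.
\begin{itemize}
\item[(i)] A neuron with constant leakage, matched to the two odors, is at least as selective as every circuit with no higher rate and no longer response time. This holds for any threshold and reset level (Theorem~\ref{main}).
\item[(ii)] Suppose that only one glomerulus distinguishes the odors, and that it delivers $M\ge6K$ spikes per output spike under the preferred odor. Then any circuit can be replaced by one such neuron with the same rate under that odor and no loss in speed or selectivity (Theorem~\ref{repl}).
\item[(iii)] Every circuit with finite $K$ obeys an explicit bound on selectivity (Theorem~\ref{expl}). For one glomerulus and close odors it becomes
$$
g\le\tfrac23\left(K^{3/2}-(K-1)^{3/2}\right)\sqrt M+\tfrac13 ,
$$
and this is attained up to $O(M^{-1/2})$ for fixed $K$ (Theorem~\ref{gain}).
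\end{itemize}

The neuron in (i) is not new. It is the neuron with constant leakage and a floor, \cite{Fusi}, and its potential is Page's cumulative sum, \cite{Page}, with a head start, \cite{Lucas}. Neurons have been viewed as change detectors in \cite{Ratnam,Yu,Kim}. The closest mathematical result is the theorem of Moustakides, \cite{Mous}, on Lorden's problem, \cite{Lorden}: among stopping rules with a given mean time to false alarm, the cumulative sum has the least worst-case mean delay. It was extended to Poisson and L\'evy processes in \cite{ElK,FLO}. For $K=1$, statement (i) is essentially that theorem, and the change of measure in Lemma~\ref{key} is borrowed from its proof.

That theorem concerns a single alarm, whereas a circuit keeps a hidden state from one spike to the next. If it is applied to each interspike interval separately, the resulting bound on the ratio of the two output intensities is at least $K$, however close the odors are. For $K>1$ it therefore gives no bound on $g$. The new step is to account for what a circuit carries over between spikes, by means of a martingale (Lemma~\ref{mart}) and a concave potential (Lemma~\ref{key}).

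Other general bounds on sensitivity use the number of states, \cite{Owen}, or the output variance, through the Cram\'er--Rao inequality; see \cite{Zheng} for a recent form. For the neurons with $K=1$ named above, the latter yields $g\le\sqrt M$, which (iii) shows to be unattainable for $M>1$.

\section{Methods}

\subsection{Projection neuron inside an arbitrary circuit}\label{circ}

The input consists of $m$ independent Poisson streams with counts $k_i(t)$. A stream may represent a glomerulus or, if ORNs are not identical, a single ORN. The intensities are $\lambda_i>0$ under odor O and $\lambda_i'>0$ under the preferred odor O$'$, and they differ for at least one $i$. The corresponding probabilities are $P,P'$ and the expectations are $\E,\E'$. Put
\begin{equation}\label{X}
w_i=\ln\frac{\lambda_i'}{\lambda_i},\qquad c=\sum_i(\lambda_i'-\lambda_i),\qquad X_t=\sum_iw_ik_i(t)-ct .
\end{equation}

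Let the right-continuous filtration $\F_t$ record the input and everything that happens in the bulb up to time $t$. Two assumptions are made. First, the bulb does not anticipate its input, so the streams are Poisson with respect to $\F_t$. Second, the odor acts only through these streams, so
$$
dP'=e^{X_t}\,dP\quad\text{on }\F_t .
$$
The calculations with general circuits are made on finite time intervals, where $P$ and $P'$ have the same null sets.

A \emph{circuit} is specified by the number $n_t$ of spikes emitted by the chosen PN in $(0,t]$. This is any adapted right-continuous counting process with unit jumps $\Delta n_t$ and $\E'n_t<\infty$. Nothing is assumed about the way the spikes are produced. The output intensities are
$$
\lambda_o=\liminf_{t\to\infty}\frac{\E n_t}{t},\qquad \lambda_o'=\frac1T=\lim_{t\to\infty}\frac{\E' n_t}{t},
$$
where the last limit is assumed to exist and to be positive and finite.

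\subsection{Neuronal model with constant leakage}\label{model}

Fix a threshold $b$ and a reset level $r$, with $0\le r<b$. The depolarization $V$ starts from $r$ and jumps by $w_i$ at each spike of stream $i$. Between input spikes $dV/dt=-c$. Any movement which would take $V$ below $0$ leaves it at $0$. When $V\ge b$, the neuron fires and $V$ is set to $r$. This neuron is denoted by $\mathcal N(b,r)$.

Thus streams which respond more strongly to O$'$ excite the neuron, and those which respond more strongly to O inhibit it. For a single glomerulus with $\lambda_1'>\lambda_1$, all impulses are excitatory and equal, and the leakage current does not depend on $V$.

Let $u(y)$ be the mean time to the first spike under O$'$ when $V$ starts from $y\in[0,b)$. Put $u(y)=u(0)$ for $y<0$ and $u(y)=0$ for $y\ge b$. Two copies of $V$ with the same input keep their order until one fires, so $u$ is non-increasing. Either some $w_i>0$ or $c<0$, so the threshold can be reached from $0$ in a fixed time with positive probability. Hence the waiting time has exponential tails under both odors.

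\subsection{Selectivity definition}\label{sel}

As in \cite{Vid}, the selectivity of the PN is
$$
S=\frac{\lambda_o'-\lambda_o}{\lambda_o}.
$$
To describe close odors, fix O$'$ and put $\lambda_i=\lambda_i'e^{-\varepsilon s_i}$. Here $s_1=1$ refers to the PN's own glomerulus, and $s_2,\dots,s_m$ are any real numbers. The own ORNs then have selectivity $e^\varepsilon-1$, and the selectivity gain is
$$
g=\limsup_{\varepsilon\downarrow0}\frac{S}{e^{\varepsilon}-1}.
$$
For $m=1$ this is the coefficient $d\ln\lambda_o/d\ln\lambda_1$ of \cite{Vid}, taken at O$'$, whenever the derivative exists.

\subsection{Response time}\label{resp}

Let an observer count output spikes under O$'$ in a window $W$. The ends $\sigma\le\sigma'$ of the window may depend on what has happened so far, that is, they are bounded stopping times. The window is either $(\sigma,\sigma')$ or $[\sigma,\sigma']$. The circuit has \emph{inertia} at most $K$ if, for all such windows, the count $n(W)$ satisfies
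\begin{equation}\label{K}
\left|\,\E'\!\left[\,n(W)-\lambda_o'(\sigma'-\sigma)\mid\F_\sigma\right]\right|\le K .
\end{equation}
Its \emph{response time} is then at most $D=KT$.

In words, whatever happened before O$'$ was presented, the mean count runs neither behind nor ahead of the steady response by more than time $D$. A closed window of zero length placed on a spike shows that $K\ge1$, so $D\ge T$. No condition is imposed under O.

The next lemma replaces (\ref{K}) by a single process. Its proof follows the idea of fitting a martingale between two barriers, known from \cite{JK,CS}.

\begin{lemma}\label{mart}
The response time is at most $D$ if and only if on each interval $[0,t_0]$ there is an adapted process $U$, right-continuous with left limits, such that
\begin{equation}\label{U}
U_t+t-Tn_t\ \text{ is a $P'$-martingale},\qquad T\Delta n_t\le U_t\le D .
\end{equation}
\end{lemma}

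\begin{proof}
Let $U$ exist, and put $U^\circ_t=U_t-T\Delta n_t$. By optional stopping, $Tn(W)-(\sigma'-\sigma)$ has the same conditional mean as $U_{\sigma'}-U^\circ_\sigma$ for a closed window, and as $U^\circ_{\sigma'}-U_\sigma$ for a nonempty open one. Both differences lie in $[-D,D]$.

Conversely, put $a_t=t-Tn_{t-}$ and $d_t=t-Tn_t+D$. It suffices to find a martingale $Z$ with $a\le Z\le d$, and to take $U=Z-t+Tn$. For $\sigma\le\sigma'$, condition (\ref{K}) gives
$$
\E'[a_{\sigma'}|\F_\sigma]\le d_\sigma,\qquad \E'[d_{\sigma'}|\F_\sigma]\ge a_\sigma .
$$
Conditioning on $\F_{\sigma\wedge\sigma'}$ then shows that $\E'[a_\sigma|\F_\theta]\le\E'[d_{\sigma'}|\F_\theta]$ for all stopping times $\sigma,\sigma'\in[\theta,t_0]$, in whichever order they occur.

Take stopping times $\sigma_1\le\dots\le\sigma_l=t_0$. Let $\alpha_j$ be the essential supremum of $\E'[a_\sigma|\F_{\sigma_j}]$, and $\delta_j$ the essential infimum of $\E'[d_\sigma|\F_{\sigma_j}]$, over stopping times $\sigma$ with values among $\sigma_j,\dots,\sigma_l$. Then $\alpha$ is a supermartingale, $\delta$ is a submartingale, and $a_{\sigma_j}\le\alpha_j\le\delta_j\le d_{\sigma_j}$. Put $Z_1=\alpha_1$. If $Z_j\in[\alpha_j,\delta_j]$, then $Z_j$ lies between the conditional means of $\alpha_{j+1}$ and $\delta_{j+1}$. Hence some convex combination $Z_{j+1}$ of these two, with $\F_{\sigma_j}$-measurable weights, has conditional mean $Z_j$.

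Any finite family of stopping times can be sorted. We have therefore found, for any such family, an $\F_{t_0}$-measurable variable $\zeta\in[a_{t_0},d_{t_0}]$ with
$$
a_\sigma\le\E'[\zeta|\F_\sigma]\le d_\sigma
$$
for each $\sigma$ in the family. The variables $\zeta-a_{t_0}$ range over a weak$^*$ compact subset of $L^\infty$, and each constraint is weak$^*$ closed. So one $\zeta$ satisfies the constraints for all $\sigma\le t_0$. The right-continuous martingale $Z_t=\E'[\zeta|\F_t]$ lies between $a$ and $d$ at rational times, at $t_0$ and at spike times, and hence at all times.
\end{proof}

Suppose that a neuron starts afresh after each spike. Then the conditional mean waiting time for its next spike satisfies (\ref{U}), provided it never exceeds $D$. Thus $\mathcal N(b,r)$ has $T=u(r)$ and response time at most $u(0)$.

If no state has a longer mean waiting time than the state just after a spike, then $K=1$. This covers the model of \cite{Vid}, the leaky integrate-and-fire neuron with excitatory input and reset to rest, and any dendritic model with full reset in which stored excitation can only advance the next spike.

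Every network described by a finite irreducible Markov chain has finite inertia. Indeed, the Poisson equation gives a function $f$ of the state such that $n_t+f-\lambda_o't$ is a martingale, and one takes $U=T(1+\max f-f)$.

\subsection{Output intensity}

The following lemma bounds $\lambda_o$ from below using only the behavior of the circuit under O$'$. In it, $u$ is a trial function, not necessarily the one of Sec.~\ref{model}.

\begin{lemma}\label{key}
Let $u$ be a non-increasing function on $\mathbb R$, equal to $D$ on $(-\infty,0]$ and non-positive for large arguments. Let $G$ be a primitive of $-e^yu(y)$, and put
$$
F(y,x)=xe^y+G(y),\qquad \Phi(x)=\min_{y\in\mathbb R}F(y,x),\qquad 0\le x\le D .
$$
Suppose that for all $y\ge0$
\begin{equation}\label{psi}
\psi(y):=\sum_i\lambda_i\bigl[G(y+w_i)-G(y)\bigr]+ce^yu(y)-e^y\le-\rho .
\end{equation}
Then every circuit with response time at most $D$ satisfies
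$$
\bigl(\Phi(T)-\Phi(0)\bigr)\lambda_o\ge\rho .
$$
\end{lemma}

\begin{proof}
Since $\partial_yF=e^y(x-u(y))$, the minimum is attained at $y(x)=\inf\{y\ge0:u(y)\le x\}$, and also at any $y$ with $u(y)=x$. As a minimum of increasing affine functions, $\Phi$ is concave and non-decreasing. Put $\varphi=\Phi(T)-\Phi(0)$, and take $U$ from Lemma~\ref{mart}.

Introduce an auxiliary potential $V$. It follows the jumps, drift and floor of Sec.~\ref{model}, but has no threshold. At time $0$, and at each spike of the \emph{circuit}, it is set to $y(U_t)$. Any other nonnegative minimizer of $F(\cdot,U_t)$ would serve equally well. Write
$$
V_t^\circ=V_{t-}+\Delta X_t,\qquad U^\circ_t=U_t-T\Delta n_t\ge0 .
$$

By (\ref{U}), $e^{X_t}(U_t+t-Tn_t)$ is a $P$-martingale, and so is $e^{X_t}$. Integration by parts shows that
$$
Y_t=e^{X_t}U_t+\int_0^te^{X_\theta}(d\theta-T\,dn_\theta)
$$
is a local $P$-martingale. The process $C=e^{V-X}$ has finite variation. It changes continuously only while $V$ is held at the floor, and then $d\ln C=c^+dt$, where $c^+=\max(c,0)$. The product rule for $e^VU=C\cdot e^XU$ gives
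$$
d(e^VU)=C_-\,dY-e^Vdt+c^+U\,1_{V=0}\,dt+\bigl[e^VU-e^{V^\circ}U^\circ\bigr].
$$
The square bracket is a jump term. It can be nonzero only at an output spike or when $V^\circ<0$. Since $V$ is piecewise linear, we also have
\begin{multline*}
dG(V)=\sum_i\bigl[G(V_-+w_i)-G(V_-)\bigr](dk_i-\lambda_i\,dt)\\
+\bigl(\psi(V)+e^V-c^+D\,1_{V=0}\bigr)dt+\bigl[G(V)-G(V^\circ)\bigr].
\end{multline*}
Adding the two equations, we obtain
\begin{equation}\label{id}
F(V_t,U_t)+\rho t-\varphi n_t+L_t=\Phi(U_0)+\text{local $P$-martingale},
\end{equation}
where the local martingale starts from zero and
\begin{multline*}
L_t=\int_0^t\bigl[-\rho-\psi(V)+c^+(D-U)1_{V=0}\bigr]d\theta\\
+\sum_{0<\theta\le t}\bigl[F(V^\circ_\theta,U^\circ_\theta)-F(V_\theta,U_\theta)+\varphi\,\Delta n_\theta\bigr].
\end{multline*}

All terms of $L$ are nonnegative. For the integral this follows from (\ref{psi}) and $U\le D$. If $V^\circ<0$ and there is no output spike, the summand equals $(1-e^{V^\circ})(D-U)\ge0$. At an output spike $F(V,U)=\Phi(U^\circ+T)$, so the summand is at least
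$$
\Phi(U^\circ)-\Phi(U^\circ+T)+\Phi(T)-\Phi(0),
$$
which is nonnegative by concavity.

Finally, $F(V_t,U_t)\ge\Phi(0)$ and $\Phi(U_0)\le\Phi(D)$. Stop (\ref{id}) along a localizing sequence, take expectations, and use monotone convergence. This gives
$$
\rho t_0\le\varphi\,\E n_{t_0}+\Phi(D)-\Phi(0).
$$
Divide by $t_0$ and let $t_0\to\infty$.
\end{proof}

\section{Results}

\subsection{Selectivity}

\begin{theorem}\label{main}
Let $0\le r<b$, and let $u$ be the mean waiting time of $\mathcal N(b,r)$ under {\rm O}$'$. Every circuit with $\lambda_o'\le1/u(r)$ and response time at most $u(0)$ has selectivity no greater than that of $\mathcal N(b,r)$. The neuron itself meets both restrictions.
\end{theorem}

\begin{proof}
The last statement was shown in Sec.~\ref{resp}. We apply Lemma~\ref{key} with this $u$, with $D=u(0)$, and with
$$
G(y)=\int_y^\infty e^zu(z)\,dz .
$$
Then $\Phi(0)=0$ and $\Phi(x)>0$ for $x>0$.

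Let $\nu=\sum_i\lambda_i'$. Condition on the first input spike. If $y$ and $y-ct$ lie in $[0,b)$, then
$$
u(y)=\int_0^te^{-\nu\theta}\Bigl[1+\sum_i\lambda_i'u(y-c\theta+w_i)\Bigr]d\theta+e^{-\nu t}u(y-ct).
$$
Hence the function $cu$ is Lipschitz on $[0,b)$, and almost everywhere on this interval
$$
1+\sum_i\lambda_i'u(y+w_i)-\nu u(y)-(cu)'(y)=0 .
$$
So $\psi$ is Lipschitz on $[0,b)$ as well. Because $\lambda_ie^{w_i}=\lambda_i'$ and $\sum_i\lambda_i+c=\nu$, its derivative is $-e^y$ times the left-hand side of the last equation. Thus $\psi$ is constant on $[0,b)$. Denote this constant by $-\rho$.

For $y\ge b$ the function $\psi(y)=\sum_i\lambda_iG(y+w_i)-e^y$ is decreasing, and
$$
\psi(b)=-\rho-ce^bu(b-).
$$
If $c<0$, then $u(b-)=0$, because the drift carries $V$ to the threshold. So $cu(b-)\ge0$ in every case, and (\ref{psi}) holds. Lemma~\ref{key} now gives $\lambda_o\ge\rho/\Phi(T)$ for every circuit with response time at most $u(0)$.

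For $\mathcal N(b,r)$ this is an equality. To see it, let $V$ be the neuron's own depolarization and $U=u(V)$. The reset level $r$ minimizes $F(\cdot,u(r))$, so (\ref{id}) applies. We have $\psi(V)=-\rho$ at all times, and $U=D$ at the floor. At each spike $V^\circ\ge b$ and $U^\circ=0$, so $F(V^\circ,U^\circ)=0$, while $F(V,U)=\varphi$. Hence $L=0$. Since $F(V,U)$ is bounded, (\ref{id}) shows that $\rho t-\varphi\,\E n_t$ is bounded, and the neuron has $\lambda_o=\rho/\Phi(u(r))$. In particular, $\rho>0$.

A competing circuit has $u(r)\le T\le D$. By concavity $\Phi(x)/x$ is non-increasing, so
$$
1+S=\frac1{T\lambda_o}\le\frac{\Phi(T)}{\rho\,T}\le\frac{\Phi(u(r))}{\rho\,u(r)} .
$$
The right-hand side is $1+S$ for $\mathcal N(b,r)$.
\end{proof}

The next theorem shows that the two parameters $b,r$ suffice to match a given circuit. Here and below,
$$
A(y)=e^{-y}+y-1 .
$$

\begin{theorem}\label{repl}
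Let $\lambda_1'>\lambda_1$, and let $\lambda_i'=\lambda_i$ for all $i>1$. Consider a circuit with inertia at most $K$ and $M=\lambda_1'/\lambda_o'\ge6K$. Then some neuron $\mathcal N(b,r)$, which receives the first stream only, has the same $\lambda_o'$, inertia at most $K$, and selectivity at least that of the circuit.
\end{theorem}

\begin{proof}
Here $w_i=0$ for $i>1$. By Theorem~\ref{main}, it suffices to solve $u(0)=KT$ and $u(r)=T$. Write $w=w_1$, and let $\tau$ be the first firing time. We have
$$
\lambda_1'[A(y+w)-A(y)]-cA'(y)=\lambda_1'A(w),\qquad A'(0)=0 .
$$
Dynkin's formula therefore gives
\begin{equation}\label{dyn}
\lambda_1'A(w)\,u(y)=\E'A(V_\tau)-A(y),
\end{equation}
where $V_\tau\in[b,b+w]$ is taken before the reset. The inequality $2AA''\le(A')^2$ is equivalent to $y\le\sinh y$. So $\sqrt A$ is concave on $[0,\infty)$, and hence subadditive.

For $b>w$, the probability that a jump lands exactly on $b$ is zero, since $V$ spends zero time at the positive level $b-w$. Thus $\tau$ is almost surely locally constant in $b$, and $u(0)$ is continuous in $b>w$ by dominated convergence. By (\ref{dyn}), $\lambda_1'u(0)$ tends to infinity as $b\to\infty$, and its limit as $b\downarrow w$ is at most $A(2w)/A(w)\le4$. Since $KM\ge6$, some $b>w$ gives $\lambda_1'u(0)=KM$, that is, $u(0)=KT$.

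For this $b$, (\ref{dyn}) gives $A(b)\le KM\,A(w)$. By (\ref{dyn}) and subadditivity,
$$
\lambda_1'u(b-)\le\frac{A(b+w)-A(b)}{A(w)}\le2\sqrt{KM}+1\le\Bigl(\frac2{\sqrt6}+\frac16\Bigr)M<M .
$$
Thus $u(b-)<T\le u(0)$. As $u$ is continuous on $[0,b)$, the required $r$ exists.
\end{proof}

\subsection{Explicit bound}

The relative entropy rates of stream $i$, in the two directions, are $I_i=\lambda_i'A(w_i)$ and $J_i=\lambda_iA(-w_i)$. Put
$$
I=\sum_iI_i,\qquad I_*=\sum_i\min(I_i,J_i).
$$

\begin{theorem}\label{expl}
Let a circuit have response time at most $D$. Define $b_1>b_0\ge0$ by $A(b_1)=ID$ and $A(b_0)=I(D-T)$. Then
\begin{equation}\label{bound}
1+S\le\frac I{I_*}\cdot\frac{A(-b_1)-A(-b_0)}{A(b_1)-A(b_0)}\le\frac I{I_*}\,e^{ID+1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Q(y)=(y-2)e^y+y+2$. Then $Q(0)=0$ and $Q'(y)=e^yA(y)\ge0$. Moreover $\lambda_iQ(w_i)=I_i-J_i$, so $I_i-J_i$ has the sign of $w_i$. In Lemma~\ref{key} take
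$$
u(y)=D-A(y^+)/I,\qquad G(y)=-De^y+Q(y^+)/I .
$$
Then $\psi=\mathcal LG-e^y$, where
$$
\mathcal Lf(y)=\sum_i\lambda_i[f(y+w_i)-f(y)]-cf'(y).
$$
Direct calculation gives $\mathcal Le^y=0$, $\mathcal Ly=-\sum_iJ_i$ and $\mathcal L(ye^y)=Ie^y$. Hence $\mathcal LQ=Ie^y-\sum_iJ_i$.

For $y\ge0$, replacing $Q(y+w_i)$ by $Q((y+w_i)^+)$ changes nothing if $w_i\ge0$, and adds at most $-Q(w_i)$ if $w_i<0$. Therefore
$$
I\psi(y)\le-\sum_iJ_i+\sum_{w_i<0}(J_i-I_i)=-I_* ,
$$
and we may take $\rho=I_*/I$.

The minimum defining $\Phi(x)$ is attained at the $y\ge0$ for which $A(y)=I(D-x)$. Its value is $(Q(y)-e^yA(y))/I=-A(-y)/I$. Thus
$$
\Phi(T)-\Phi(0)=\frac{A(-b_1)-A(-b_0)}I,\qquad T=\frac{A(b_1)-A(b_0)}I ,
$$
and Lemma~\ref{key} gives the first inequality. The second fraction in (\ref{bound}) is the mean of $e^y$ over $[b_0,b_1]$ with weight $A'(y)$. It is at most $e^{b_1}$, and $b_1\le A(b_1)+1=ID+1$.
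\end{proof}

\subsection{Selectivity gain}

For the close odors of Sec.~\ref{sel}, put
$$
\Lambda=\sum_i\lambda_i's_i^2,\qquad M=\frac{\Lambda}{\lambda_o'},\qquad s_*=\max_i|s_i|,
$$
$$
\gamma=\frac1\Lambda\sum_i\lambda_i's_i^3,\qquad \gamma_+=\frac1\Lambda\sum_{s_i>0}\lambda_i's_i^3,
$$
$$
g_*(K,M)=\tfrac23\left(K^{3/2}-(K-1)^{3/2}\right)\sqrt M .
$$
For one glomerulus $\gamma=\gamma_+=s_*=1$, and $M$ is the number of input spikes per output spike.

The \emph{balanced} neuron is the neuron of Sec.~\ref{model} with jumps $s_i$ and with $c$ replaced by $\sum_i\lambda_i's_i$. Its leakage cancels the mean input under O$'$, and it does not depend on $\varepsilon$. Its mean waiting time under O$'$ is again denoted by $u$.

\begin{theorem}\label{gain}
Every circuit with inertia at most $K$ has
\begin{equation}\label{up}
g\le g_*(K,M)+\frac{\gamma_+}3 .
\end{equation}
The balanced neuron with any $0\le r<b$ has inertia at most $K=u(0)/u(r)$, and for this $K$
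\begin{equation}\label{low}
g\ge g_*(K,M)+\frac\gamma3-\frac{4s_*^2(\sqrt{KM}+s_*)}M .
\end{equation}
For each $K_0\ge1$, the choice $r=b\sqrt{1-1/K_0}$ gives $K\to K_0$ and $M\to\infty$ as $b\to\infty$.
\end{theorem}

\begin{proof}
Put $\beta=\sqrt{KM}$ and $\alpha=\sqrt{(K-1)M}$, so that $g_*=2(\beta^3-\alpha^3)/(3M)$.

In Theorem~\ref{expl} take $w_i=\varepsilon s_i$. Then
$$
I=\tfrac12\varepsilon^2\Lambda+O(\varepsilon^3),\qquad I-I_*=\sum_{s_i>0}\lambda_iQ(w_i)=\tfrac16\varepsilon^3\Lambda\gamma_++O(\varepsilon^4).
$$
So $I/I_*=1+\varepsilon\gamma_+/3+O(\varepsilon^2)$. Also $b_1=\varepsilon\beta+O(\varepsilon^2)$ and $b_0=\varepsilon\alpha+O(\varepsilon^2)$. The mean of $e^y$ over $[b_0,b_1]$ with weight $A'(y)=y+O(y^2)$ is
$$
1+\frac{2\varepsilon}3\cdot\frac{\beta^3-\alpha^3}{\beta^2-\alpha^2}+O(\varepsilon^2)=1+\varepsilon g_*+O(\varepsilon^2).
$$
This proves (\ref{up}).

Now consider the balanced neuron. The bound on its inertia follows as in Sec.~\ref{resp}. Up to the first firing time $\tau$ we have $V_t=r+\xi_t+\ell_t$. Here $\xi_t=\sum_is_i(k_i(t)-\lambda_i't)$ is a $P'$-martingale, and the non-decreasing process $\ell$ is the push exerted by the floor. Before the reset, $V_\tau\in[b,b+s_*]$.

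Under O$'$, and with the floor included, the drift of $V^2$ is at most $\Lambda$. The drift of $(V+s_*)^2$ is at least $\Lambda$, and that of $V^3$ is at least $\Lambda(3V+\gamma)$. Dynkin's formula gives
\begin{equation}\label{sq}
b^2-y^2\le\Lambda u(y)\le(b+2s_*)^2-(y+s_*)^2 ,
\end{equation}
\begin{equation}\label{cube}
3\Lambda\,\E'\!\int_0^\tau V_t\,dt\le\E'V_\tau^3-r^3-M\gamma .
\end{equation}
The last statement of the theorem follows from (\ref{sq}).

The likelihood ratio $dP/dP'$ on $\F_\tau$ has derivative $-\xi_\tau$ at $\varepsilon=0$. Both $\tau$ and $k_i(\tau)$ have exponential moments, so we may differentiate $1+S=\E\tau/T$ under the expectation. This yields
$$
gT=-\E'[\tau\xi_\tau]=-\E'\!\int_0^\tau\xi_t\,dt=rT+\E'\!\int_0^\tau\ell_t\,dt-\E'\!\int_0^\tau V_t\,dt .
$$
The process $\ell$ increases only when $V=0$, and then the mean remaining time is $u(0)=KT$. Hence
$$
\E'\!\int_0^\tau\ell_t\,dt=\E'\!\int_0^\tau(\tau-t)\,d\ell_t=KT\,\E'\ell_\tau=KT(\E'V_\tau-r).
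$$
Multiplying by $\Lambda$ and using (\ref{cube}), we get
$$
gM\ge\E'\bigl[\beta^2V_\tau-\tfrac13V_\tau^3\bigr]-\bigl[\alpha^2r-\tfrac13r^3\bigr]+\tfrac13M\gamma .
$$
Now use the identity
$$
\beta^2y-\tfrac13y^3=\tfrac23\beta^3-\tfrac13(y-\beta)^2(y+2\beta).
$$
With $\alpha$ in place of $\beta$, it shows that the second bracket is at most $\frac23\alpha^3$. By (\ref{sq}) at $y=0$, $\beta$ lies in $[b,b+2s_*]$. So $|V_\tau-\beta|\le2s_*$ and $V_\tau\le\beta+s_*$, and the first bracket is at least $\frac23\beta^3-4s_*^2(\beta+s_*)$. This proves (\ref{low}).
\end{proof}

Two limiting cases are worth stating. For one glomerulus with $N$ ORNs of intensity $\lambda_{in}'$ each,
\begin{equation}\label{one}
K=1\quad\Rightarrow\quad g\le\frac13+\frac23\sqrt{\frac{N\lambda_{in}'}{\lambda_o'}} .
\end{equation}
A PN which fires at every input spike has $M=g=1$ and gives equality here. For arbitrary $K$ we have $g_*\le\sqrt{KM}$, with ratio tending to $1$ as $K\to\infty$. So, whatever the firing rate,
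\begin{equation}\label{time}
g\le\sqrt{\Lambda D}+\frac{\gamma_+}3 .
\end{equation}

\subsection{Numerical examples}

The examples of \cite{Vid} have $N=5000$ ORNs firing at $1$ s$^{-1}$, so $\Lambda=5000$ s$^{-1}$ and $K=1$. In Tab.~\ref{T1} they are compared with the limit (\ref{one}) at the same output intensity. The last column refers to the balanced neuron with $r=0$ and the same output intensity. Its threshold exists by the continuity argument used for Theorem~\ref{repl}. By (\ref{sq}), it lies between $\sqrt M-2$ and $\sqrt M$ impulses.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
output & & gain & limit & shortfall of balanced\\
frequency, 1/s & $M$ & in \cite{Vid} & (\ref{one}) & neuron, at most\\
\hline
10.3 & 485 & 1.78 & 15.0 & 0.20\\
5.3 & 943 & 3.15 & 20.8 & 0.14\\
0.67 & 7463 & 30.3 & 57.9 & 0.05\\
\hline
\end{tabular}
\caption{\label{T1}Selectivity gain at equal output intensity. The shortfall is bounded using (\ref{low}).}
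\end{table}

With this input, a gain of $30$ requires a response time of at least $0.39$ s if $K=1$. By (\ref{time}), it requires at least $0.17$ s in any circuit.

\section{Conclusions and discussion}

In \cite{Vid}, a threshold and leakage were shown to be enough for some improvement of selectivity. For two odors and Poisson input, Theorem~\ref{main} shows that they are enough for the largest improvement possible at the neuron's firing rate and response time, provided the leakage is constant and matched to the odors.

The theorems also locate the contribution of lateral inhibition. Suppose that only the PN's own glomerulus responds differently to the two odors, as may happen at low concentration. Then, for $M\ge6K$, no arrangement of other bulbar neurons is more selective than the best single PN of the same rate and response time.

If other glomeruli also respond differently, they supply new evidence. At equal $\lambda_o'$ and $K$, and for large $M$, the best gain is then multiplied by
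$$
\Bigl(1+\sum_{i>1}\lambda_i's_i^2/\lambda_1'\Bigr)^{1/2}
$$
to leading order. This benefit is collected by direct synapses on one PN, which are inhibitory for $s_i<0$ and excitatory for $s_i>0$. Recurrent processing is not needed for it.

In the formula of \cite{Vid}, convergence enters only through the total input intensity. Once the output intensity is taken into account, convergence becomes necessary. If a PN with $K=1$, fed by one glomerulus, fires at least as fast as one of its ORNs, then (\ref{one}) gives $g\le(2\sqrt N+1)/3$. A gain of $30$ then needs about two thousand ORNs.

Several restrictions should be kept in mind. Selectivity here is a ratio of mean rates, and it does not measure the error of a decision made in a given time. The inertia is a worst-case quantity, so the bounds are weak for a circuit which has rarely visited but very slow states. Input streams which are not Poisson have not been considered.

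Finally, the optimal neuron is matched to a pair of odors. For one glomerulus, its leakage measured in impulses per unit time is $(\lambda_1'-\lambda_1)/\ln(\lambda_1'/\lambda_1)$. One neuron is therefore optimal for all pairs with the same logarithmic mean, but a change of concentration calls for a different leakage. Adjusting that leakage is a possible task for bulbar inhibition, and so is separating many odors at once. Neither task is addressed by the theorems above.

\end{document}
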